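# A Short Proof of the Fat-Shattering Formula for Affine Functions

Claude

*Autonomous unpublished manuscript*

> We give a short, self-contained proof of Hush and Scovel's exact formula for the fat-shattering and level fat-shattering functions of affine functions on a ball. The sharp constant comes from averaging inner products across a partition of a centred set of points. The argument treats even and odd cardinalities together and uses no result from VC theory.

The fat-shattering dimension of Kearns and Schapire [11] measures the richness of a class of real functions at a given scale. It governs uniform convergence, by the work of Alon, Ben-David, Cesa-Bianchi and Haussler [2], and it underlies the analysis of large-margin classifiers by Shawe-Taylor, Bartlett, Williamson and Anthony [14]. The basic example is the class of affine functions of bounded slope on a ball in an inner-product space. For this class Hush and Scovel [9] determined the dimension exactly at every scale.

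Their proof, which builds on Gurvits [7] and on Bartlett and Shawe-Taylor [5], has three parts. The bound in terms of the ambient dimension comes from lifting the points and extending a theorem of Steele and Dudley on VC dimension. The bound in terms of the scale rests on two second-moment estimates for a randomly weighted sum, one for each parity, imported from [8]. Sharpness is quoted from Vapnik [15]. Catoni [6, Theorem 4.2.4] proves the scale bound with the radius replaced by the standard deviation of the points, also by a second-moment argument. The short pairing argument of Ivanov, Jung and Naszódi [10] extends to Banach spaces of nontrivial type, but loses a factor of two in Hilbert space. A geometric counterpart of the scale bound is Alexander's theorem [1] that the regular simplex is the widest simplex inscribed in a ball. We do not use that theorem and have not compared its proof with ours.

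Our main simplification is in the scale bound. We keep the balanced partitions of [8, 9], but first move the centroid of the points to the origin. The centroids $u$ and $v$ of the two parts then point in opposite directions, so $u\cdot v$ determines their distance. Now $u\cdot v$ is just the mean of the inner products across the partition, and its average over partitions is the mean of the inner products over all distinct pairs. Thus there are no moments of random weights to compute, no terms within a part to count, and no cases. The dimension bound follows at once from the inequality that separates $u$ from $v$, and sharpness follows from one interpolation formula.

The ingredients are familiar. Lemma 1 is the affine form of the easy half of a criterion of Mendelson and Schechtman [12]; see also Ashlagi, Livni, Moran and Waknine [3, Section 2]. Opposite labellings are used to remove thresholds in [9], and a general statement is given by Attias and Kontorovich [4]. Lemma 2 is implicit in [8, 9]. Our proof of it combines the identity behind Rankin's simplex bound [13] with the usual averaging argument for cuts in a graph. What we offer is the shorter route to the theorem.

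**Definition.** Let $\mathscr F$ be a class of real functions on a set $X$, and let $\gamma>0$. Points $x_1,\dots,x_k\in X$ are *$\gamma$-shattered* by $\mathscr F$ if there are thresholds $r_1,\dots,r_k\in\mathbb R$ such that each $b\in\{-1,1\}^k$ admits an $f_b\in\mathscr F$ with

$$b_i\bigl(f_b(x_i)-r_i\bigr)\geqslant\gamma,\qquad i=1,\dots,k.$$

They are *level $\gamma$-shattered* if the thresholds can be taken equal. We write $\mathrm{fat}_{\mathscr F}(\gamma)$ for the supremum of the sizes of $\gamma$-shattered sets, and define the level fat-shattering function likewise.

The result to be proved is the following.

**Theorem 1 (Hush and Scovel [9]).** *Let $R_1,R_2>0$, let $X$ be the closed ball of radius $R_1$ about the origin of a real inner-product space $H$ of dimension $n\leqslant\infty$, and let*

$$\mathscr F=\{x\mapsto\phi\cdot x+c\;:\;\phi\in H,\ |\phi|\leqslant R_2,\ c\in\mathbb R\},$$

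*regarded as a class of functions on $X$. Put $\gamma_1=\infty$ and, for $k\geqslant2$,*

$$\gamma_k=\frac1{\sqrt{k-1}}\quad(k\text{ even}),\qquad \gamma_k=\frac{k}{(k-1)\sqrt{k+1}}\quad(k\text{ odd}).$$

*Then*

$$\mathrm{fat}_{\mathscr F}(\gamma)=n+1\quad\text{if } n<\infty\text{ and }\frac{\gamma}{R_1R_2}\leqslant\gamma_{n+1},\tag{1}$$

$$\mathrm{fat}_{\mathscr F}(\gamma)=k\quad\text{if } 1\leqslant k\leqslant n+1\text{ and }\gamma_{k+1}<\frac{\gamma}{R_1R_2}\leqslant\gamma_k.\tag{2}$$

*The same formulas give the level fat-shattering function.*

**Proof.** Dividing $x$ by $R_1$, $\phi$ by $R_2$, and $c$, $r_i$, $\gamma$ by $R_1R_2$, we may take $R_1=R_2=1$. We shall show that, for both kinds of shattering,

$$\text{some $k$ points of $X$ are $\gamma$-shattered}\iff k\leqslant n+1\ \text{ and }\ \gamma\leqslant\gamma_k.\tag{3}$$

This gives (1) and (2), because subsets of shattered sets are shattered. The constant functions $\pm\gamma$ settle the case $k=1$. So fix $k\geqslant2$ and put $p=\lfloor k/2\rfloor$, $q=\lceil k/2\rceil$. Since $4pq$ is $k^2$ for even $k$ and $k^2-1$ for odd $k$, the definition of $\gamma_k$ reads

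$$\gamma_k^2=\frac{k^2}{4pq(k-1)}.\tag{4}$$

Let $V=\{a\in\mathbb R^k:\sum_i a_i=0\}$, a space of dimension $k-1$. We begin with the forward implication in (3), allowing arbitrary thresholds.

**Lemma 1.** *If $x_1,\dots,x_k$ are $\gamma$-shattered by $\mathscr F$, then $\left|\sum_i a_ix_i\right|\geqslant\gamma\sum_i|a_i|$ for every $a\in V$.*

**Proof.** Choose signs $b_i$ with $a_i=b_i|a_i|$, and let $\phi_b,\phi_{-b}$ be the slopes of $f_b,f_{-b}$. Adding the shattering inequalities for $b$ and $-b$ gives $b_i\bigl(f_b(x_i)-f_{-b}(x_i)\bigr)\geqslant2\gamma$. Multiply by $|a_i|$ and sum. The constant terms cancel because $a\in V$, leaving

$$2\gamma\sum_i|a_i|\leqslant(\phi_b-\phi_{-b})\cdot\sum_i a_ix_i\leqslant2\Bigl|\sum_i a_ix_i\Bigr|.\qquad\square$$

In particular, for a shattered set the linear map $a\mapsto\sum_i a_ix_i$ from $V$ to $H$ is injective, so $k\leqslant n+1$. The bound on $\gamma$ comes from the next lemma.

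**Lemma 2.** *For any $x_1,\dots,x_k$ in the unit ball, the indices can be split into sets $S$ and $T$, of sizes $p$ and $q$, so that the centroids $u=\frac1p\sum_{i\in S}x_i$ and $v=\frac1q\sum_{j\in T}x_j$ satisfy $|u-v|\leqslant2\gamma_k$.*

**Proof.** Subtracting the mean $z$ of the points from each of them leaves $u-v$ unchanged and lowers $\sum_i|x_i|^2$ by $k|z|^2$. We may therefore assume only that $\sum_i x_i=0$ and $\sum_i|x_i|^2\leqslant k$. Then

$$\sum_{i\neq j}x_i\cdot x_j=-\sum_i|x_i|^2\geqslant-k,$$

so the mean of $x_i\cdot x_j$ over the $k(k-1)$ ordered pairs $i\ne j$ is at least $-1/(k-1)$.

For a given split, $u\cdot v$ is the mean of $x_i\cdot x_j$ over $S\times T$. By symmetry, each ordered pair $i\neq j$ lies in $S\times T$ for the same number of splits. Hence some split has $u\cdot v\geqslant-1/(k-1)$. From $pu+qv=0$ we get $u=\frac qk(u-v)$ and $v=-\frac pk(u-v)$, so for this split

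$$\frac{pq}{k^2}\,|u-v|^2=-u\cdot v\leqslant\frac1{k-1}.$$

By (4), this is the assertion. $\square$

Given $k$ points that are $\gamma$-shattered, take the split from Lemma 2 and apply Lemma 1 with $a_i=1/p$ on $S$ and $a_i=-1/q$ on $T$. The result is $2\gamma\leqslant|u-v|\leqslant2\gamma_k$, which completes the forward implication.

For the converse we use the regular simplex, following Vapnik [15]. Suppose that $k\leqslant n+1$ and $\gamma\leqslant\gamma_k$, and identify $V$ isometrically with a subspace of $H$. The orthogonal projection $P:\mathbb R^k\to V$ subtracts from each coordinate of a vector $b$ the mean $\bar b$ of its coordinates. With $e_1,\dots,e_k$ the standard basis and $\lambda=\sqrt{k/(k-1)}$, define

$$x_i=\lambda Pe_i,\qquad f_b(x)=\frac\gamma\lambda\,Pb\cdot x+\gamma\bar b,\qquad b\in\{-1,1\}^k.$$

The $x_i$ are unit vectors, since $|Pe_i|^2=1-1/k$, and

$$f_b(x_i)=\gamma(b_i-\bar b)+\gamma\bar b=\gamma b_i.$$

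If $b$ has $j$ positive entries, then by (4)

$$|Pb|^2=k-k\bar b^{\,2}=\frac{4j(k-j)}k\leqslant\frac{4pq}k=\frac{\lambda^2}{\gamma_k^2}.$$

So the slope of $f_b$ has norm at most $\gamma/\gamma_k\leqslant1$, and $f_b\in\mathscr F$. The points are therefore $\gamma$-shattered with every threshold equal to zero. This proves (3) for both kinds of shattering, and with it Theorem 1. $\square$

The explicit estimates of [9] follow quickly.

**Corollary 1.** *In the setting of Theorem 1, put $t=R_1^2R_2^2/\gamma^2$. Then*

$$\min\bigl(\max(t,1),\,n+1\bigr)\leqslant\mathrm{fat}_{\mathscr F}(\gamma)\leqslant\min\Bigl(t+\frac{11}9,\;n+1\Bigr).$$

**Proof.** The number $\gamma_k^{-2}$ equals $k-1$ for even $k$ and $k-1-(k-1)/k^2$ for odd $k$. Since $(k-1)/k^2\leqslant2/9$ for odd $k$, we have

$$k-\frac{11}9\leqslant\gamma_k^{-2}\leqslant k-1,\qquad k\geqslant1.$$

By (3), the size $k$ of a shattered set satisfies $k\leqslant n+1$ and $k-11/9\leqslant\gamma_k^{-2}\leqslant t$. This is the upper bound. Now let $k=\mathrm{fat}_{\mathscr F}(\gamma)$, which is at least $1$. By (3) again, either $k=n+1$ or $t<\gamma_{k+1}^{-2}\leqslant k$. This is the lower bound. $\square$

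Corollary 1 differs from [9, Corollary 1] in two details. The lower bound printed there omits the truncation at $n+1$, which is needed when $t>n+1$. The constant $5/4$ there is replaced by $11/9$, which is attained when $n\geqslant2$ and $t=16/9$.
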